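\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\Bits}{Bits}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The number of coin tosses needed to play zero-sum risk-sensitive continuous-time stochastic games}
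\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study how much private randomness is needed in a finite-horizon two-person zero-sum risk-sensitive game for continuous-time Markov chains on Borel spaces, where the players see the states but not each other's actions. Equilibrium policies may randomize at every instant. Under drift, growth and continuity-compactness conditions, we show that finitely many fair coin tosses guarantee the value within $\eps$, and we determine the worst-case number of tosses in three classes of games. It is $\log_2(1/\eps)+O(1)$ for bounded data and finitely many actions. It is $(d/2+o(1))\log_2^2(1/\eps)/\log_2\log_2(1/\eps)$ for bounded Lipschitz data when the player's action space has dimension $d$. It is $\eps^{-1/4}\exp(\Theta(\sqrt{\ln(1/\eps)}))$ for finitely many actions and unbounded rates under the conditions of Zhang, Guo and Xia. All the upper bounds come from one algorithm, and three examples give matching lower bounds. For scissors, paper, stone with uncontrolled transitions, we also find the exact value of the game in which the minimizer may mix only $N$ deterministic policies, for $N$ divisible by $3$.

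\section{Introduction}

Stochastic games, introduced by Shapley \cite{Shapley}, describe dynamic systems that are driven by decision-makers with conflicting interests. When the players care about risk, the expected payoff is commonly replaced by an expected exponential utility, as in Howard and Matheson \cite{HM}. Under either criterion, a player generally has to randomize in order to secure the value.

For zero-sum risk-sensitive games, B\"auerle and Rieder \cite{BR} treat discrete time and Borel spaces. In continuous time, Ghosh, Kumar and Pal \cite{GKP} study discounted and ergodic criteria with bounded rates, and Wei \cite{Wei} studies a finite horizon with unbounded transition rates. Zhang, Guo and Xia \cite{ZGX} allow Borel spaces and unbounded payoff and transition rates. They obtain a Nash equilibrium and illustrate it by a continuous-time version of scissors, paper, stone.

In the model of \cite{ZGX}, the payoff rate is averaged over the mixed actions \emph{inside} the exponential. This amounts to drawing a new independent action at every instant, so that randomization adds no risk. A player with a coin cannot do this. Whatever he does with finitely many tosses, he ends up drawing one of finitely many deterministic policies, and this draw is averaged \emph{outside} the exponential. The opponent can correlate her play with the candidate policies, and she can learn about the draw both from the jumps and from their absence. How many tosses are needed to guarantee the value within $\eps$?

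For discrete time, the theorem of Kuhn \cite{Kuhn}, extended by Aumann \cite{Aumann}, replaces randomization during play by one initial draw. The cost of such randomization is well studied in repeated games with observed actions, by Neyman and Okada \cite{NO}, Gossner and Vieille \cite{GV}, and Hub\'a\v cek, Naor and Ullman \cite{HNU}. There, a player without an optimal pure action needs a number of bits linear in the number of stages. For matrix games, Alth\"ofer \cite{Alt} and Lipton and Young \cite{LY} obtain a loss $O(\sqrt{\ln n/N})$ with $N$ pure strategies, where $n$ is the number of pure strategies of the opponent. In our games $n$ is infinite.

For continuous time, the usual implementation draws actions independently on a fine grid. Convergence of values under such schemes is studied by Neyman \cite{Ney} and by Buckdahn, Li and Quincampoix \cite{BLQ}. For controlled diffusions with regular coefficients, Jia, Ouyang and Zhang \cite{JOZ} prove that the weak error is of first order in the mesh, which corresponds to about $1/\eps$ draws. For risk-sensitive control of finite-state jump processes, Zhong and Ouyang \cite{ZO} identify the first-order loss caused by holding actions fixed. These works limit the frequency of decisions. As far as we know, the least amount of randomness needed for near-optimal play in Markov jump games has not been determined.

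In this paper, we first prove a quantitative form of Kuhn's theorem. If the data are bounded and a player has finitely many actions, each of his policies can be replaced by a uniform lottery over $N$ deterministic policies, with an error $O(1/N)$ uniformly over all policies of the opponent. We then obtain the following bounds on the number of tosses, under the conditions of Theorem \ref{main}.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Data & The player's actions & Number of tosses\\
\hline
bounded & finite & $\log_2(1/\eps)+O(1)$\\
bounded and Lipschitz & dimension $d$ & $\left(\frac d2+o(1)\right)\frac{\log_2^2(1/\eps)}{\log_2\log_2(1/\eps)}$\\
unbounded, as in \cite{ZGX} & finite & $\eps^{-1/4}\exp\big(\Theta(\sqrt{\ln(1/\eps)})\big)$\\
\hline
\end{tabular}
\end{center}
Each line is an upper bound for every game of its class and is attained by one of them. The last line reflects the hypotheses of \cite{ZGX}: the exponent $1/4$ comes from their second Lyapunov function, and the square root from their growth condition on the payoffs. So unbounded rates leave the value unchanged by the restriction to coins, but they can make near-optimal play exponentially more expensive.

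Our algorithm keeps the unrevealed part of a random seed for later use, an idea familiar from the interval algorithm of Han and Hoshi \cite{HH}. The main difficulty lies between the jumps, where the opponent continuously changes the exponential weights of the seeds. We show that their Euclidean distance from a constant vector stays bounded independently of $N$, by a maximal inequality of Garsia \cite{Garsia}. Two of our lower bounds use the entropy method of \cite{NO}.

Section \ref{s2} describes the game and the lotteries, and Section \ref{s3} collects the tools. The upper bounds are in Section \ref{s4}, and the algorithm behind them is in Section \ref{s5}. Section \ref{s6} proves the lower bounds by examples, and Section \ref{s7} concludes.

\section{The model of stochastic games}\label{s2}

\textbf{Notation:} We write $\|u\|$ for the supremum norm of a function, $|v|$ for the Euclidean norm of a vector, $I_E$ for an indicator, $\delta_z$ for a Dirac measure, and $[N]:=\{1,\dots,N\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model and the initial state, but not on the policies or on the parameters of an approximation.

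Following \cite{ZGX}, we fix a horizon $T>0$, a risk parameter $\theta>0$ and a model
\[
\M:=\{S,\ (A,A(x)),\ (B,B(x)),\ r(x,a,b),\ q(dy|x,a,b),\ g(x)\}
\]
with the following elements:
\begin{itemize}
\item[(a)] a Borel state space $S$;
\item[(b)] Borel action spaces $A$ and $B$ of players 1 and 2, and nonempty sets $A(x)\subset A$ and $B(x)\subset B$ of admissible actions, with Borel graphs;
\item[(c)] a Borel payoff rate $r$ and a Borel terminal reward $g$, paid by player 2 to player 1;
\item[(d)] transition rates $q(dy|x,a,b)=\tilde q(dy|x,a,b)-q(x,a,b)\delta_x(dy)$, where $\tilde q$ is a nonnegative Borel kernel with no mass at $x$ and total mass $q(x,a,b)$, and $q^*(x):=\sup_{a,b}q(x,a,b)<\infty$.
\end{itemize}
The model is called \emph{bounded} if $\|r\|$, $\|g\|$ and $\|q\|:=\sup_xq^*(x)$ are finite.

A history with $k$ jumps is a sequence $h=(y_0,t_1,y_1,\dots,t_k,y_k)$ of states and jump times, with $t_0:=0<t_1<\dots<t_k$. It contains no actions.

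\begin{defn}
A \emph{policy} of player 2 is a Borel kernel $\pi_2(db|h,t)$, defined for $t>t_k$ and concentrated on $B(y_k)$. It is \emph{deterministic} if it equals $\delta_{f(h,t)}$ for a Borel map $f$, and \emph{Markov} if it depends only on $(y_k,t)$. Policies $\pi_1$ of player 1 are defined in the same way.
\end{defn}

A policy or a measure written in place of an action means integration over that action. Given a history $h$, the time and destination of the next jump have the (possibly defective) law
\begin{equation}\label{law}
e^{-\int_{t_k}^tq(y_k,\pi_1,\pi_2)\,ds}\,\tilde q(dy|y_k,\pi_1,\pi_2)\,dt,\qquad t>t_k.
\end{equation}
This defines the state process $x_t$. We denote its $k$-th jump time by $T_k$, its history up to that jump by $h_k$, and its number of jumps in $[0,t]$ by $n_t$. The risk-sensitive payoff is
\[
J(\pi_1,\pi_2,x):=\E_x^{\pi_1,\pi_2}\Big[e^{\theta\int_0^Tr(x_t,\pi_1,\pi_2)\,dt+\theta g(x_T)}\Big].
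\]
When $\sup_{\pi_1}\inf_{\pi_2}J=\inf_{\pi_2}\sup_{\pi_1}J$, this number is the \emph{value} $\M(x)$.

\begin{defn}
An \emph{$N$-lottery} of player 2 consists of deterministic policies $f_1,\dots,f_N$ and a probability vector $(\gamma_i)$. The player privately draws a \emph{seed} $\xi\in[N]$ with law $(\gamma_i)$ and follows $f_\xi$. The lottery is \emph{uniform} if $\gamma_i\equiv1/N$. Its \emph{loss} at $x$ is
\[
\sup_{\pi_1}\sum_{i=1}^N\gamma_iJ(\pi_1,f_i,x)-\M(x)\ \geq 0.
\]
For a lottery of player 1, the loss is $\M(x)-\inf_{\pi_2}\sum_i\gamma_iJ(f_i,\pi_2,x)$. A lottery with loss at most $\eps$ is called \emph{$\eps$-optimal} at $x$.
\end{defn}

\begin{defn}
$\Bits_j(\eps,x)$ is the least $n$ such that player $j$ has a uniform $2^n$-lottery that is $\eps$-optimal at $x$.
\end{defn}

A player who may toss a fair coin at most $n$ times during the game can make all the tosses in advance. Hence $\Bits_j(\eps,x)$ is the number of tosses he needs, and our aim is to find its growth as $\eps\downarrow0$.

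\section{Preliminaries}\label{s3}

We use the following two assumptions. The first holds with $V\equiv1$ in every bounded model.

\begin{ass}\label{a1}
There are a Borel function $V\geq1$ on $S$, an exponent $p\geq1$ and positive constants $\rho,L,M$ such that, for all admissible $(x,a,b)$,
\begin{description}
\item[(i)] $\int_SV(y)q(dy|x,a,b)\leq\rho V(x)$;
\item[(ii)] $q^*(x)\leq LV(x)^{1/p}$;
\item[(iii)] $|r(x,a,b)|$ and $|g(x)|$ are at most $M(1+\sqrt{\ln V(x)})$.
\end{description}
\end{ass}

\begin{ass}\label{a2}
For every $x$, the sets $A(x)$ and $B(x)$ are compact, and $r(x,a,b)$ and $q(D|x,a,b)$ are continuous in $(a,b)$ for every Borel set $D$.
\end{ass}

\begin{rem}\label{r4}
Besides Assumption \ref{a2}, the conditions of \cite{ZGX} ask for functions $V_0,V_1\geq1$ with
\begin{gather*}
\textstyle\int V_0\,dq\leq\rho_0V_0,\qquad q^*\leq L_0V_0,\qquad |r|,|g|\leq M_0+\frac{\sqrt2}{2}\sqrt{\ln V_0},\\
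\textstyle\int V_1^2\,dq\leq\rho_1V_1^2+b_1,\qquad V_0^2\leq M_1V_1,
\end{gather*}
and with $\int V_0\,dq$ continuous in the actions. They imply Assumption \ref{a1} with $V=V_1^2$ and $p=4$.
\end{rem}

Let $\val$ denote the value in mixed actions of a game on $A(x)\times B(x)$. For a bounded Borel function $v$ on $[0,T]\times S$, put
\begin{align*}
\mathcal Hv(t,x,a,b)&:=\theta r(x,a,b)v(t,x)+\int_Sv(t,y)q(dy|x,a,b),\\
\Gamma v(t,x)&:=e^{\theta g(x)}+\int_t^T\val\mathcal Hv(s,x,\cdot,\cdot)\,ds.
\end{align*}
The next lemma restates Proposition 4.1(a)--(d), Theorem 5.1(a) and the Dynkin formula in Lemma 3.2(a) of \cite{ZGX}.

\begin{lem}\label{known}
Let $\M$ be bounded and satisfy Assumption \ref{a2}. Then $\Gamma^n0$ converges to a bounded Borel solution $\varphi$ of $\varphi=\Gamma\varphi$, and $\M(x)=\varphi(0,x)$. Put $\Delta:=\mathcal H\varphi-\val\mathcal H\varphi$. There are Markov policies $\hat\pi_1,\hat\pi_2$ with
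\[
\Delta(t,x,a,\hat\pi_2)\leq0\leq\Delta(t,x,\hat\pi_1,b)
\]
for all admissible $(t,x,a,b)$. Moreover, for all policies $\pi_1,\pi_2$,
\begin{equation}\label{dynkin}
J(\pi_1,\pi_2,x)-\M(x)=\E_x^{\pi_1,\pi_2}\int_0^Te^{\theta\int_0^tr(x_s,\pi_1,\pi_2)ds}\,\Delta(t,x_t,\pi_1,\pi_2)\,dt.
\end{equation}
\end{lem}

For $R\geq1$, let $\M_R$ be obtained from $\M$ by setting $q$, $r$ and $g$ to zero at the states with $V(x)>R$, and let $J_R$ be its payoff. Under Assumption \ref{a1} this model is bounded.

\begin{lem}\label{trunc}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and put $M':=\theta M(T+1)$. Then, for all $\pi_1,\pi_2$ and $R\geq1$,
\[
|J(\pi_1,\pi_2,x)-J_R(\pi_1,\pi_2,x)|\leq\zeta_R:=CR^{-1}e^{M'\sqrt{\ln R}}.
\]
Consequently $\M(x)$ exists, and the losses of a lottery in $\M$ and in $\M_R$ differ by at most $2\zeta_R$.
\end{lem}

\begin{proof}
By \cite[Lemma 3.1(a,b)]{ZGX}, in both models the process is non-explosive and $\E_xV(x_T)\leq e^{\rho T}V(x)$. By \eqref{law}, the two processes have the same law up to and including their first entrance into $\{V>R\}$. This set is absorbing in $\M_R$. Hence, in both models, $V^*:=\sup_{t\leq T}V(x_t)$ satisfies
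\[
\Prob_x(V^*>R)\leq e^{\rho T}V(x)/R.
\]
The event $\{V^*\leq R\}$ contributes equally to $J$ and $J_R$. In $\M$, we split its complement into the events $\{e^jR<V^*\leq e^{j+1}R\}$ and use the last bound at the levels $e^jR$. The complement then contributes at most
\[
\sum_{j\geq0}e^{M'(1+\sqrt{\ln R}+\sqrt{j+1})}\,e^{\rho T-j}\,V(x)/R .
\]
In $\M_R$, it contributes at most the first term of this series. This proves the estimate. The upper and lower values of $\M$ are thus within $\zeta_R$ of $\M_R(x)$, and $\zeta_R\to0$.
\end{proof}

The last lemma is combinatorial. For an ordering $\sigma$ of $[n]$ and $u\in\mathbb R^n$, define the seminorm
\[
|u|_\sigma:=\max_{j\leq n}|u_{\sigma(1)}+\dots+u_{\sigma(j)}|.
\]

\begin{lem}\label{order}
For $1\leq n\leq N$, there is a list of $N^2$ orderings of $[n]$ such that the average of $|u|_\sigma$ over the list is at most $10|u|$ for every $u\in\mathbb R^n$ with $\sum_iu_i=0$.
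\end{lem}

\begin{proof}
We may assume $n\geq2$ and $|u|=1$. We first recall the inequality of Garsia \cite{Garsia}, with the martingale proof of \cite{Serfling}. Let $\sigma$ be uniformly random, with partial sums $S_j$. Then
\begin{equation}\label{var}
\E S_j^2=\frac{j(n-j)}{n(n-1)},
\end{equation}
and $S_j/(n-j)$, $j<n$, is a martingale. With $k:=\lfloor n/2\rfloor$, Doob's inequality gives
\[
\E\max_{j\leq k}S_j^2\leq\frac{4n^2}{(n-k)^2}\,\E S_k^2\leq8.
\]
Since $S_n=0$, reversing the order gives the same bound for $j>k$. So $\E|u|_\sigma\leq4$.

Now draw $N^2$ independent orderings. As $0\leq|u|_\sigma\leq\sqrt n$, Hoeffding's inequality shows that the average exceeds $5$ with probability at most $e^{-2N^2/n}\leq e^{-2n}$. The unit sphere of $\{\sum_iu_i=0\}$ has a $\frac12$-net with at most $5^n<e^{2n}$ points. Hence, for some list, the average is at most $5$ on the net. The average is a seminorm, so its maximum $\mu$ on the sphere satisfies $\mu\leq5+\mu/2$.
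\end{proof}

\section{The existence of $\eps$-optimal lotteries}\label{s4}

We proceed in three steps: 1) replace a policy with finite supports by a lottery, 2) approximate an optimal policy by policies with finite supports, and 3) pass to unbounded rates. The results are stated for player 2. They hold for player 1 with the same proofs, after exchanging the roles of $A$ and $B$.

Let $m_0,m_1,\dots$ be positive integers. We call $\pi_2$ an \emph{$(m_k)$-point policy} if, on histories with $k$ jumps,
\begin{equation}\label{point}
\pi_2(db|h,t)=\sum_{l=1}^{m_k}\psi_l(h,t)\,\delta_{\beta_l(h,t)}(db),
\end{equation}
with Borel weights $\psi_l\geq0$ and Borel actions $\beta_l(h,t)\in B(y_k)$. For a bounded model, put
\[
\Lambda:=2\theta\|r\|+\|q\|,\qquad \lambda:=1+\Lambda T,\qquad \bar J:=e^{\theta(T\|r\|+\|g\|)},\qquad \tau_k:=\frac{(\|q\|T)^k}{k!}.
\]

\begin{prop}\label{sim}
Let $\M$ be bounded, let $\pi_2$ be an $(m_k)$-point policy, and let $N\geq1$. There are deterministic policies $f_1,\dots,f_N$ for which
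\[
\mathcal E:=\sup_{x,\pi_1}\Big|\frac1N\sum_{i=1}^NJ(\pi_1,f_i,x)-J(\pi_1,\pi_2,x)\Big|
\]
satisfies the following bounds.
\begin{description}
\item[(a)] For every integer $K\geq1$,
\[
\mathcal E\leq\bar J\Big[\frac{212\lambda^2}{N}\sum_{k=0}^{K-1}\tau_k\,m_0\cdots m_k\,(m_0+\dots+m_k)+\tau_K\Big].
\]
\item[(b)] If $m_k\equiv m$, then $\mathcal E\leq C_m/N$, where $C_m:=212\,\bar J\,(\lambda m)^3e^{m\|q\|T}$.
\end{description}
\end{prop}

We construct the policies in Section \ref{s5} and prove the bounds in Appendix \ref{appA}.

For the second step, fix a totally bounded metric on $B$ that generates its topology; every Borel space has one. Let $m(\eta)$ be the least size of a Borel partition of $B$ into sets of diameter at most $\eta$. In the setting of Lemma \ref{known}, put
\[
\omega_\eta(t,x):=\max\big\{|\Delta(t,x,a,b)-\Delta(t,x,a,b')|:\ a\in A(x),\ b,b'\in B(x),\ \dist(b,b')\leq\eta\big\}.
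\]

\begin{prop}\label{quant}
Let $\M$ be bounded and satisfy Assumption \ref{a2}.
\begin{description}
\item[(a)] For any positive $\eta_0,\eta_1,\dots$, there is an $(m(\eta_k))$-point policy $\pi_2$ such that, for all $\pi_1$ and $x$,
\begin{equation}\label{qb}
J(\pi_1,\pi_2,x)-\M(x)\leq\bar J\sum_{k\geq0}\E_x^{\pi_1,\pi_2}\int_0^TI_{\{n_t=k\}}\,\omega_{\eta_k}(t,x_t)\,dt.
\end{equation}
\item[(b)] If $\eta_k\equiv\eta$, then for each $x$ the right-hand side tends to $0$ as $\eta\downarrow0$, uniformly in $\pi_1$.
\end{description}
\end{prop}

The proof is in Appendix \ref{appB}. To obtain a rate for infinite action spaces, we add a Lipschitz condition. Write $\|v\|_{BL}$ for the sum of $\|v\|$ and the Lipschitz constant of $v$.

\begin{ass}\label{a3}
$A(x)\equiv A$ and $B(x)\equiv B$. For some compatible metrics on $S$ and $B$ and some constants $d,L>0$,
\begin{description}
\item[(i)] $m(\eta)\leq L\eta^{-d}$ for $0<\eta\leq1$;
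\item[(ii)] $g(x)$, $r(x,a,b)$ and $\int_Sv(y)q(dy|x,a,b)$ are $L$-Lipschitz in $(x,b)$, for every $a\in A$ and every $v$ with $\|v\|_{BL}\leq1$.
\end{description}
\end{ass}

\begin{thm}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, the following hold for every $x\in S$.
\begin{description}
\item[(a)] $\Bits_1(\eps,x)$ and $\Bits_2(\eps,x)$ are finite for all $\eps>0$. In particular, the game in which both players use finite lotteries has the value $\M(x)$.
\item[(b)] If $\M$ is bounded and $B$ has $m$ elements, then for every $N$ player 2 has a uniform $N$-lottery with loss at most $C_m/N$. Hence, for $\eps\leq1$,
\[
\Bits_2(\eps,x)\leq\log_2(1/\eps)+\log_2C_m+1.
\]
\item[(c)] If $\M$ is bounded and Assumption \ref{a3} holds, then, as $\eps\downarrow0$,
\[
\Bits_2(\eps,x)\leq\Big(\frac d2+o(1)\Big)\frac{\log_2^2(1/\eps)}{\log_2\log_2(1/\eps)}.
\]
\item[(d)] If $B$ is finite, then for all small $\eps$,
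\[
\Bits_2(\eps,x)\leq\eps^{-1/p}\,e^{C\sqrt{\ln(1/\eps)}}.
\]
Under the conditions of \cite{ZGX}, this holds with $p=4$.
\end{description}
\end{thm}

\begin{proof}
(a) By Lemma \ref{trunc}, we may assume that $\M$ is bounded. Choose $\eta$ small in Proposition \ref{quant}(b), and then $N=2^n$ large in Proposition \ref{sim}(b).

(b) The policy $\hat\pi_2$ is optimal by \eqref{dynkin}, and it has the form \eqref{point} with $m_k\equiv m$. Apply Proposition \ref{sim}(b).

(c) By Assumption \ref{a3}(ii), the function $\mathcal Hv(t,\cdot,a,\cdot)$ has $BL$-norm at most $C\|v(t,\cdot)\|_{BL}$. The action sets do not depend on $x$, and $\val$ is nonexpansive for the supremum norm. Therefore
\[
\|\Gamma v(t,\cdot)\|_{BL}\leq C+C\int_t^T\|v(s,\cdot)\|_{BL}\,ds.
\]
By induction $\|\Gamma^n0(t,\cdot)\|_{BL}\leq Ce^{C(T-t)}$, and the limit $\varphi$ obeys the same bound. It follows that $\omega_\eta\leq C\eta$.

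Fix $K\geq2$, and take $\eta_k:=\min\{1,k!/K!\}$ and $m_k:=m(\eta_k)$. By \eqref{law}, $\Prob_x(n_t=k)\leq\tau_k$. So the right-hand side of \eqref{qb} is at most $C\sum_k\tau_k\eta_k\leq C^K/K!$. Let $N$ be the least power of $2$ exceeding $K(K!)^{d+1}m_0\cdots m_{K-1}$. Since $m_k\leq L(K!/k!)^d$ for $k<K$, Proposition \ref{sim}(a) gives $\mathcal E\leq C^K/K!$. The resulting uniform lottery thus has loss at most $C^K/K!$, while
\[
\ln N\leq d\sum_{k=0}^{K-1}\ln\frac{K!}{k!}+CK\ln K=d\sum_{j=1}^Kj\ln j+CK\ln K\leq\frac d2K^2\ln K+CK\ln K.
\]
The least $K$ with $C^K/K!\leq\eps$ is asymptotic to $\ln(1/\eps)/\ln\ln(1/\eps)$. This gives (c).

(d) Take $R:=\eps^{-1}e^{2M'\sqrt{\ln(1/\eps)}}$, so that $\zeta_R\leq\eps/3$ for small $\eps$. In $\M_R$ we have $\|q\|\leq LR^{1/p}$ and $\|r\|,\|g\|\leq M(1+\sqrt{\ln R})$, whence $\log_2C_m\leq CR^{1/p}$. By (b), $\log_2(3/\eps)+CR^{1/p}$ tosses give a loss at most $\eps/3$ in $\M_R$. By Lemma \ref{trunc}, the loss in $\M$ is at most $\eps$. The last claim follows from Remark \ref{r4}.
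\end{proof}

\section{Algorithm}\label{s5}

We now construct the policies of Proposition \ref{sim}. The player acts as if each jump disclosed the index $l$ in \eqref{point} that he is using at that moment. He keeps the set $G\subset[N]$ of seeds that are consistent with these disclosures. At each time he divides $G$ among the indices in the proportions $\psi_l$, and he rapidly changes the order in which it is divided.

Cut $[0,T]$ into $\lceil\lambda N\rceil$ equal \emph{periods}, and each period into $N^2$ equal \emph{slots}. For each nonempty $G\subset[N]$, identified with $[\#G]$, assign the orderings of Lemma \ref{order} to the slots of every period. Let $\rk_G(i,t)\in[\#G]$ be the position of $i\in G$ in the ordering used at time $t$. This schedule is fixed in advance and may be known to the opponent. We extend it periodically beyond $T$.

\begin{algorithm}[ht]
\caption{The deterministic policy $f_i$}\label{alg}
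\textbf{Input:} a policy of the form \eqref{point}; the number $N$; the seed $i\in[N]$\;
\textbf{Initialize:} $G\gets[N]$; $h\gets$ the initial state\;
\ForEach{time $t$}{
for $j\in G$, let $l_j(t)$ be the least $l$ with $\rk_G(j,t)\leq\#G\cdot(\psi_1+\dots+\psi_l)(h,t)$\;
play $\beta_{l_i(t)}(h,t)$\;
\If{the state jumps to $y$ at time $t$}{
$G\gets\{j\in G:\ l_j(t)=l_i(t)\}$; $h\gets(h,t,y)$\;}
}
\end{algorithm}

The set $G$ always contains $i$ and is a Borel function of the history. Hence $f_i$ is a deterministic policy. It is in general history-dependent, even when the input is Markov. For a bounded model with finite $B$, we take the input $\hat\pi_2$ and $N$ of order $1/\eps$. The schedule then has $O(\eps^{-3})$ slots, and the only random step is the choice of $i$.

\section{Examples}\label{s6}

The three examples below show that parts (b), (c) and (d) of Theorem \ref{main} are sharp. The lower bounds hold for lotteries with arbitrary weights, and the opponent uses only deterministic policies. We write the matrix of scissors, paper, stone as
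\[
\chi(a,b):=I_{\{b=a+1\}}-I_{\{b=a-1\}},\qquad a,b\in\mathbb Z_3.
\]

\begin{exm}\label{e1}
Let $A=B=\mathbb Z_3$ and $r(x,a,b)=s(x)\chi(a,b)$, with a stake $s\geq0$. Suppose that $q$ does not depend on the actions and that Assumption \ref{a1} holds. This covers Example 6.1 of \cite{ZGX}, where $s(x)=\alpha\sqrt{\ln(1+x)}$, whenever its jump rate is uncontrolled. Uniform mixed actions are optimal for both players, so $\M(x)=\E_xe^{\theta g(x_T)}$.
\end{exm}

Let $\M^{N}(x):=\inf\sup_{\pi_1}\sum_i\gamma_iJ(\pi_1,f_i,x)$, the infimum being over all $N$-lotteries of player 2. Put
\[
Z:=\theta\int_0^Ts(x_t)\,dt,\qquad F_N(z):=\frac1Ne^z+\frac{N-1}Ne^{-z/(N-1)}.
\]

\begin{prop}\label{p1}
In Example \ref{e1}, for every $N\geq2$,
\[
\M^N(x)\geq\E_x\big[e^{\theta g(x_T)}F_N(Z)\big],
\]
with equality when $3$ divides $N$. Consequently,
\[
N\big(\M^N(x)-\M(x)\big)\geq\E_x\big[e^{\theta g(x_T)}(e^Z-1-Z)\big],
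\]
and the left-hand side converges to the right-hand side as $N\to\infty$. If the model is bounded and $s(x)>0$, then $\Bits_2(\eps,x)=\log_2(1/\eps)+O(1)$.
\end{prop}

\begin{proof}
The law of the state path does not depend on the policies, so we can argue on a fixed path.

\emph{Lower bound.} Given a lottery, let player 1 use the policy $f_j-1$, which beats $f_j$. Put $z_{ji}:=\theta\int_0^Ts(x_t)\chi(f_j-1,f_i)\,dt$, so that $z_{jj}=Z$. For every probability $\mu$ on $\mathbb Z_3$,
\[
\sum_{b,b'}\mu_b\mu_{b'}\chi(b-1,b')=\frac12\sum_b(\mu_b-\mu_{b+1})^2\geq0.
\]
Hence $\sum_{j,i}\gamma_j\gamma_iz_{ji}\geq0$. Let $\ell$ be the tangent line of $e^z$ at $-Z/(N-1)$. It is increasing and lies below $e^z$. Since $\sum_j\gamma_j^2\geq1/N$,
\[
\sum_{j,i}\gamma_j\gamma_ie^{z_{ji}}\geq\ell(0)+\sum_j\gamma_j^2\big(e^Z-\ell(Z)\big)\geq\ell(0)+\frac{e^Z-\ell(Z)}N=F_N(Z).
\]
Multiply by $e^{\theta g(x_T)}$ and take expectations. Some $j$ then attains the claimed bound.

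\emph{Upper bound.} Let $3$ divide $N$. Cut $[0,T]$ into $P$ equal periods. Cut each period into equal slots, one for each map $b:[N]\to\mathbb Z_3$ that takes every value $N/3$ times, and let $f_i$ play $b(i)$ in that slot. Fix $\pi_1$ and put $z_i:=\theta\int_0^Ts(x_t)\chi(\pi_1,f_i)\,dt$. Then $\sum_iz_i=0$ and $z_i\leq Z$.

Let $u\in\mathbb R^N$ be a unit vector with zero sum. Put
\[
U_a:=\sum_{i:\,b(i)=a}u_i,\qquad v_a:=\sum_iu_i\chi(a,b(i))=U_{a+1}-U_{a-1},
\]
and write $\langle\cdot\rangle$ for the average over the maps $b$. By \eqref{var}, $\langle|v|^2\rangle=3\langle|U|^2\rangle=2N/(N-1)$. Replacing $b$ by $-b$ turns $v_a$ into $-v_{-a}$. Therefore
\[
\langle\max_av_a\rangle=\tfrac12\langle\max_av_a-\min_av_a\rangle\leq\sqrt{\langle|v|^2\rangle/2}=\sqrt{N/(N-1)}.
\]
Let $Z_P$ be the upper Riemann sum of $Z$ over the periods. As $\max_av_a\geq0$, we get $\sum_iu_iz_i\leq Z_P\sqrt{N/(N-1)}$ for every such $u$. Thus
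\[
|z|^2\leq\frac N{N-1}Z_P^2,\qquad z_i\leq\sqrt{\frac{N-1}N}\,|z|\leq Z_P,
\]
where the second bound uses $\sum_iz_i=0$ and the Cauchy--Schwarz inequality.

We finish as in Bennett \cite{Bennett}. Assume $Z_P>0$, since otherwise $z=0$, and put $z_*:=-Z_P/(N-1)$. The quadratic polynomial that is tangent to the exponential at $z_*$ and meets it at $Z_P$ is convex, and it lies above the exponential on $(-\infty,Z_P]$. The vector $(Z_P,z_*,\dots,z_*)$ has zero sum and squared norm $NZ_P^2/(N-1)$. Comparing the averages of the polynomial over the two vectors gives $\frac1N\sum_ie^{z_i}\leq F_N(Z_P)$. So, for all $\pi_1$,
\[
\frac1N\sum_iJ(\pi_1,f_i,x)\leq\E_x\big[e^{\theta g(x_T)}\min\{F_N(Z_P),e^Z\}\big].
\]
Paths have finitely many jumps, so $Z_P\to Z$ as $P\to\infty$. By Lemma \ref{trunc}, $e^{\theta g(x_T)+Z}$ is integrable. Dominated convergence now gives the equality.

Finally, for $z\geq0$,
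\[
0\leq N(F_N(z)-1)-(e^z-1-z)\leq\frac{z^2}{2(N-1)}.
\]
The remaining claims follow from this, the monotonicity of $\M^N$ in $N$, and Theorem \ref{main}(b).
\end{proof}

\begin{rem}
In Example \ref{e1}, player 1 has loss zero with the uniform lottery over her three constant policies, by Jensen's inequality. The order $1/N$ is nevertheless sharp for her in other games. Take two states, a single transition $0\to1$ with rate $1+\chi(a,b)$, $r=0$ and $g(1)>g(0)$. Player 1 then minimizes the mean of $e^{-T+\int_0^T\chi(b_t,a_t)dt}$. This is the problem of player 2 in Example \ref{e1} with one state.
\end{rem}

In the next two examples the jumps disclose actions of player 2, while the total jump rate is uncontrolled and player 1 has no influence on $q$. For a given lottery, the law of the seed and the path is then independent of $\pi_1$, and the absence of jumps carries no information. We write $\mu_{h,t}$ for the conditional law of $f_\xi(h,t)$ given the history $h$, and $\mu_t$ for this law at the current history. Entropy $\Ent$ and mutual information $\mathcal I$ are taken with natural logarithms.

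\begin{exm}\label{e2}
Let $B$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the maximum metric. Let $A$ be the compact space of $1$-Lipschitz functions on $\mathbb T^d$ with integral zero. Put $S=\{1,2,\dots\}\times\mathbb T^d$, $r(x,a,b)=a(b)$ and $g=0$. At rate $1$ the state jumps to $(j,b+2^{-j}U)$. Here $U$ is uniform on $[0,1]^d$, and $j$ is independent of $U$ with $\Prob(j\geq n)=1/(1+\ln n)$.
\end{exm}

Assumption \ref{a2} holds because translation is continuous in $L^1$, and Assumption \ref{a3} is immediate. The value is $1$, since player 1 can use $a=0$ and player 2 can use Lebesgue measure.

\begin{prop}\label{p2}
In Example \ref{e2}, every $\eps$-optimal $N$-lottery of player 2 satisfies
\[
\log_2N\geq\Big(\frac d2-o(1)\Big)\frac{\log_2^2(1/\eps)}{\log_2\log_2(1/\eps)}\qquad(\eps\downarrow0).
\]
\end{prop}

\begin{proof}
Let $W(\mu):=\max_{a\in A}\int a\,d\mu$. By Kantorovich duality, this is the $1$-Wasserstein distance from $\mu$ to Lebesgue measure. Player 1 can choose an almost maximizing $a$ against $\mu_t$ measurably, from a countable dense subset of $A$. Since $e^z\geq1+z$ and jumps occur at rate $1$,
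\begin{equation}\label{wass}
\frac\eps\theta\geq\E\int_0^TW(\mu_t)\,dt=\sum_{k\geq1}\E\big[W(\mu_{h_{k-1},T_k})I_{\{T_k\leq T\}}\big].
\end{equation}

We need a form of Shannon's rate-distortion bound. If $b$ has a finitely supported law $\mu$ and $\dist(Y,b)\leq\eps$, then
\begin{equation}\label{rd}
\mathcal I(b;Y)\geq-d\ln(W(\mu)+\eps)-C.
\end{equation}
To see this, couple $b$ optimally with a uniform point $X\in\mathbb T^d$ that is independent of $Y$ given $b$. Then $\E\dist(X,Y)\leq D:=W(\mu)+\eps$. By data processing and the variational formula for relative entropy, with the test function $-\dist(X,Y)/D$,
\[
\mathcal I(b;Y)\geq\mathcal I(X;Y)\geq-1-\ln\int_{\mathbb T^d}e^{-\dist(z,0)/D}dz\geq-1-\ln(2^dd!\,D^d).
\]

Put $K:=\lfloor\ln(1/\eps)/\ln\ln(1/\eps)\rfloor$ and $\nu:=\Prob(2^{-j}\leq\eps)$. Then $1/\nu=O(\ln\ln(1/\eps))$. Write $(j_k,Y_k)$ for the state after the $k$-th jump. Define a new law $\Prob^*$ of $(\xi,h_K)$ as follows. The seed has its original law. Each $T_k$ is uniform on $((k-1)T/K,kT/K]$, each $j_k$ is conditioned on $2^{-j_k}\leq\eps$, and all these variables and the noises $U_k$ are independent. As before, $Y_k=b_k+2^{-j_k}U_k$ with $b_k=f_\xi(h_{k-1},T_k)$.

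For the variables $(\xi,h_{k-1},T_k)$ we have $\Prob\geq e^{-T}(T\nu/K)^k\,\Prob^*$. Only the laws of the times and of the $j_k$ have changed, so Bayes' formula gives the same $\mu_{h,t}$ under both measures. By \eqref{wass},
\[
D_k:=\E^*W(\mu_{h_{k-1},T_k})\leq C\eps\,(K/(T\nu))^k,\qquad 1\leq k\leq K.
\]
We now use, under $\Prob^*$, the chain rule, \eqref{rd} and Jensen's inequality. For small $\eps$,
\begin{align*}
\ln N\geq\mathcal I(\xi;h_K)&\geq\sum_{k=1}^K\mathcal I(b_k;Y_k\,|\,h_{k-1},T_k,j_k)\geq-\sum_{k=1}^K\big(d\ln(D_k+\eps)+C\big)\\
&\geq dK\ln\frac1\eps-\frac d2K(K+1)\ln\frac K{T\nu}-CK.
\end{align*}
Since $\ln(K/(T\nu))\sim\ln\ln(1/\eps)$, the last expression is $(d/2-o(1))\ln^2(1/\eps)/\ln\ln(1/\eps)$.
\end{proof}

\begin{exm}\label{e3}
Fix $p\geq1$. Let $A=B=\mathbb Z_3$ and $S=\{o\}\cup(\{1,2,\dots\}\times\mathbb Z_3\times\{0,1\})$. At $o$ we have $r=g=0$, and the state jumps to $(n,0,0)$ at rate $\alpha_n:=n^{-p-1}(1+\ln n)^{-2}$. At $(n,y,\iota)$ we have $r=\chi(a,b)$ and $g=\frac12\sqrt{\ln n}$, and the state jumps to $(n,b,1-\iota)$ at rate $n$.
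\end{exm}

Assumptions \ref{a1} and \ref{a2} hold with $V(o)=1$ and $V(n,y,\iota)=n^p$, because $\sum_n\alpha_nn^p<\infty$. For $p=4$, all the conditions in Remark \ref{r4} hold with $V_0=V^{1/4}$ and $V_1=V^{1/2}$. The level $n$ is uncontrolled and uniform mixed actions are optimal, so $\M(o)=\E_oe^{\theta g(x_T)}$.

\begin{prop}\label{p3}
In Example \ref{e3}, for all small $\eps$, every $N$-lottery of player 2 that is $\eps$-optimal at $o$ satisfies
\[
\log_2N\geq\eps^{-1/p}\,e^{c\sqrt{\ln(1/\eps)}}.
\]
\end{prop}

\begin{proof}
For a probability $\mu$ on $\mathbb Z_3$, the numbers $\chi(a,\mu)=\mu_{a+1}-\mu_{a-1}$ lie in $[-1,1]$ and have zero sum. Using $\ln z\leq z-1$, we get
\begin{equation}\label{ent}
0\leq\ln3-\Ent(\mu)\leq3\sum_b\mu_b^2-1=\sum_a\chi(a,\mu)^2\leq4\max_a\chi(a,\mu).
\end{equation}
Let player 1 always play a best reply to $\mu_t$. Condition on a first jump at time $s\leq T$ to level $n$, which is independent of $\xi$. The later jump times form a Poisson process of rate $n$, and the $k$-th jump displays $b_k=f_\xi(h_{k-1},T_k)$. By the chain rule,
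\[
n\,\E\int_s^T\Ent(\mu_t)\,dt\leq\sum_{k\geq2}\Ent(b_k\,|\,h_{k-1},T_k)=\sum_{k\geq2}\mathcal I(\xi;b_k\,|\,h_{k-1},T_k)\leq\ln N.
\]
By \eqref{ent}, the conditional mean of $\int_0^Tr\,dt$ is nonnegative and at least $\frac14(T-s-n^{-1}\ln N)$. It is therefore at least $T/16$ when $s\leq T/2$ and $n\geq n_0:=1+\lfloor4T^{-1}\ln N\rfloor$.

The probability of a first jump to level $n$ before time $T/2$ is a fixed positive multiple of $\alpha_n$, and that jump determines $g(x_T)$. From $e^z\geq1+z$ we obtain
\[
\eps\geq c\sum_{n_0\leq n<2n_0}\alpha_n\,e^{\frac\theta2\sqrt{\ln n}}\geq c\,n_0^{-p}\,e^{\frac\theta4\sqrt{\ln n_0}}.
\]
In particular $n_0^p\geq c/\eps$. Inserting this in the exponential gives $n_0\geq\eps^{-1/p}e^{c\sqrt{\ln(1/\eps)}}$ for small $\eps$, and the claim follows.
\end{proof}

\section{Conclusion}\label{s7}

Under Assumptions \ref{a1} and \ref{a2}, the value of a risk-sensitive continuous-time stochastic game can be approached with finitely many coin tosses. The number of tosses is governed by what the jumps can disclose. With bounded data and finitely many actions, $\log_2(1/\eps)+O(1)$ tosses suffice, and they are already needed when there are no jumps. A continuum of actions in a bounded Lipschitz model can nearly square this number. The unbounded rates of \cite{ZGX} can raise it to $\eps^{-1/4+o(1)}$ with only three actions.

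Two questions remain open. Our deterministic policies depend on the history, and we do not know whether lotteries over deterministic Markov policies achieve the same bounds. Also, the action space of player 1 in Example \ref{e2} is infinite-dimensional. The sharp bound for data that are smooth in two finite-dimensional actions may be smaller.

\appendix
\section{Proof of Proposition \ref{sim}}\label{appA}

\begin{proof}
Let $f_i$ be given by Algorithm \ref{alg}, and fix $\pi_1$. Subtracting $\|r\|$ from $r$ and $\|g\|$ from $g$ divides all payoffs by $\bar J$. So we may assume
\[
r\leq0,\qquad g\leq0,\qquad -\Lambda\leq\theta r(x,a,b)-q(x,a,b)\leq0,
\]
and prove the bounds without the factor $\bar J$.

Let $h$ be a history with $k$ jumps that ends at time $s\leq T$ in state $x$, and put $m:=m_k$. Let $U(h)$ be the expected exponential payoff on $[s,T]$ after $h$ under $(\pi_1,\pi_2)$. For $i\in G\subset[N]$, let $U_i(h,G)$ be the same quantity when player 2 runs Algorithm \ref{alg} from $(h,G)$ with seed $i$. All these numbers lie in $[0,1]$. For weights $w\in[0,1]^G$, define
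\[
D(h,G,w):=\sum_{i\in G}w_i\big(U_i(h,G)-U(h)\big),\qquad \spr(w):=\min_{z\in\mathbb R}|w-z\mathbf 1|.
\]
Restricting $w$ to a subset of $G$ does not increase $\spr(w)$, and $D=0$ if $G$ is empty. We have to bound $|D|/N$ for $k=0$, $G=[N]$ and $w=\mathbf 1$.

\emph{Step 1: a recursion for $D$.} For $s<t\leq T$ and $l\leq m$, evaluate $\pi_1$, $\beta_l$ and $\psi_l$ at $(h,t)$, and put
\begin{gather*}
\kappa_l(t):=\theta r(x,\pi_1,\beta_l)-q(x,\pi_1,\beta_l),\qquad Q_l(dy|t):=\tilde q(dy|x,\pi_1,\beta_l),\\
z_l(t):=\int_SU(h,t,y)\,Q_l(dy|t).
\end{gather*}
Then $0\leq z_l\leq-\kappa_l\leq\Lambda$. Let $Y$ solve the linear equation
\[
-Y'=\sum_l\psi_lH_l,\qquad H_l:=\kappa_lY+z_l,\qquad Y(T)=e^{\theta g(x)}.
\]
By \eqref{law}, $Y(t)$ is the payoff on $[t,T]$ under $(\pi_1,\pi_2)$, given no jump in $(s,t]$. So $0\leq Y\leq1$ and $Y(s)=U(h)$. All the $H_l$ lie in $[-\Lambda Y,\Lambda(1-Y)]$, an interval of length $\Lambda$.

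Let $l_i=l_i(t)$ be the indices computed by the algorithm from $(h,G)$. Put
\[
G_l(t):=\{i\in G:\ l_i(t)=l\},\qquad w_i(t):=w_i\exp\int_s^t\kappa_{l_i(v)}(v)\,dv\in[0,1].
\]
Conditioning on the next jump gives
\[
w_iU_i(h,G)=w_i(T)Y(T)+\int_s^Tw_i(t)\int_SU_i\big((h,t,y),G_{l_i}(t)\big)\,Q_{l_i}(dy|t)\,dt.
\]
Also $w_i(T)Y(T)-w_iU(h)=\int_s^Tw_i(t)(\kappa_{l_i}Y+Y')\,dt$. Adding and subtracting $U(h,t,y)$ in the inner integral and summing over $i$, we obtain
\begin{equation}\label{rec}
D(h,G,w)=E+\int_s^T\sum_{l=1}^m\int_SD\big((h,t,y),\,G_l(t),\,w(t)|_{G_l(t)}\big)\,Q_l(dy|t)\,dt,
\end{equation}
where
\[
E:=\int_s^T\sum_{i\in G}w_i(t)\Big(H_{l_i}-\sum_l\psi_lH_l\Big)dt.
\]

\emph{Step 2: the balance of the indices.} Let $n:=\#G\geq1$, let $\bar w(t)$ be the mean of the $w_i(t)$, and put $u(t):=w(t)-\bar w(t)\mathbf 1$. Then $|u(t)|=\spr(w(t))$. Let $\sigma(t)$ be the ordering of $G$ used at time $t$, and let $\Psi_l:=\psi_1+\dots+\psi_l$. The set $\{i:l_i\leq l\}$ consists of the first $\lfloor n\Psi_l\rfloor$ elements of $\sigma(t)$. For numbers $v_1,\dots,v_m$ in an interval of length $\Lambda$, write
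\[
v_{l_i}=v_m+\sum_{l<m}(v_l-v_{l+1})I_{\{l_i\leq l\}},\qquad \sum_l\psi_lv_l=v_m+\sum_{l<m}(v_l-v_{l+1})\Psi_l.
\]
Since $\sum_iu_i=0$, these identities give
\begin{equation}\label{abel}
\Big|\sum_{i\in G}u_i(t)v_{l_i}\Big|\leq m\Lambda\,|u(t)|_{\sigma(t)},\qquad \Big|\sum_{i\in G}\Big(v_{l_i}-\sum_l\psi_lv_l\Big)\Big|\leq m\Lambda.
\end{equation}

Put $u^*:=\max_{s\leq t\leq T}|u(t)|$, and extend $u$ to $[0,s]$ by the constant $u(s)$. The derivatives of $w_i$ and $\bar w$ lie in $[-\Lambda,0]$, so each $u_i$ is $\Lambda$-Lipschitz. If $t$ lies in the period starting at $t'$, then
\[
|u(t)-u(t')|_{\sigma(t)}\leq\sum_i|u_i(t)-u_i(t')|\leq\frac{N\Lambda T}{\lceil\lambda N\rceil}\leq1.
\]
We apply Lemma \ref{order} to the fixed vector $u(t')$ in each period and sum over the periods. This yields
\begin{equation}\label{avg}
\int_s^T|u(t)|_{\sigma(t)}\,dt\leq T(10u^*+1).
\end{equation}

\emph{Step 3: the weights stay close to a constant vector.} Since $\kappa_l\leq0$ and $\bar w\leq1$, \eqref{abel} gives, almost everywhere,
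\[
\frac12\frac d{dt}|u|^2=\sum_iu_iw_i'=\sum_i\kappa_{l_i}u_i^2+\bar w\sum_iu_i\kappa_{l_i}\leq m\Lambda\,|u(t)|_{\sigma(t)}.
\]
By \eqref{avg}, $(u^*)^2\leq\spr(w)^2+2m\lambda(10u^*+1)$. It follows that
\begin{equation}\label{spread}
u^*\leq\spr(w)+21m\lambda.
\end{equation}
Indeed, otherwise $u^*\geq2$ and $(u^*)^2-\spr(w)^2>21m\lambda u^*\geq2m\lambda(10u^*+1)$.

Next, write $w_i(t)=u_i(t)+\bar w(t)$ in $E$ and apply \eqref{abel} with $v_l=H_l$. By \eqref{avg},
\begin{equation}\label{local}
|E|\leq m\Lambda\int_s^T\big(|u(t)|_{\sigma(t)}+1\big)\,dt\leq m\lambda(10u^*+2).
\end{equation}

\emph{Step 4: induction on the jumps.} Call $(h,G,w)$ \emph{regular} if $h$ has $k$ jumps and $\spr(w)\leq21\lambda(m_0+\dots+m_{k-1})$. For a regular triple, \eqref{spread} shows that the triples on the right-hand side of \eqref{rec} are regular too. Moreover, \eqref{spread} and \eqref{local} give
\[
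|E|\leq E_k:=212\lambda^2m_k(m_0+\dots+m_k).
\]
We claim that every regular triple with $k\leq K$ satisfies
\[
|D(h,G,w)|\leq\sum_{j=k}^{K-1}\frac{(\|q\|(T-s))^{j-k}}{(j-k)!}\,m_k\cdots m_{j-1}\,E_j+\#G\,\frac{(\|q\|(T-s))^{K-k}}{(K-k)!},
\]
where an empty product is $1$. For $k=K$ this is the trivial bound $|D|\leq\#G$. The step from $k+1$ to $k$ follows from \eqref{rec}: there are $m_k$ measures $Q_l$, each of mass at most $\|q\|$, and $\sum_l\#G_l(t)=\#G$. Taking $k=0$, $s=0$, $G=[N]$ and $w=\mathbf 1$ proves (a).

For (b), let $K\to\infty$ and use
\[
\sum_{k\geq0}\tau_k(k+1)m^{k+2}=m^2(1+m\|q\|T)e^{m\|q\|T}\leq\lambda m^3e^{m\|q\|T}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{quant}}\label{appB}

\begin{proof}
We use two facts about a Borel subset of a product of Borel spaces. If its sections are compact, its projection is Borel \cite[Theorem 18.18]{Kechris}. If its sections have positive measure under a Borel stochastic kernel, it has a Borel selector \cite{BRN}.

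By Assumption \ref{a2} and uniform approximation by simple functions, $\int_Sv(y)\tilde q(dy|x,a,b)$ is continuous in $(a,b)$ for every bounded Borel $v$. So $\Delta$ is continuous in $(a,b)$. By the first fact, applied to upper level sets, the maxima $\omega_\eta$ and
\[
\mathcal Qv(x):=\max_{a\in A(x),\,b\in B(x)}\int_Sv(y)\tilde q(dy|x,a,b)
\]
are Borel functions.

(a) Take a Borel partition $B^1,\dots,B^{m(\eta)}$ of $B$ into sets of diameter at most $\eta$, and put $\psi_l(x,t):=\hat\pi_2(B^l|x,t)$. By the second fact there are Borel maps $\beta_l(x,t)\in B(x)$ with $\beta_l\in B^l$ whenever $\psi_l>0$. For every $a\in A(x)$,
\[
\sum_l\psi_l\,\Delta(t,x,a,\beta_l)\leq\Delta(t,x,a,\hat\pi_2)+\omega_\eta(t,x)\leq\omega_\eta(t,x).
\]
Let $\pi_2$ use this mixed action with $\eta=\eta_k$ after $k$ jumps. Then \eqref{qb} follows from \eqref{dynkin}.

(b) Put $v_\eta(x):=\int_0^T\omega_\eta(t,x)\,dt$. These functions are uniformly bounded. They decrease to $0$ as $\eta\downarrow0$, by uniform continuity on $A(x)\times B(x)$. By \eqref{law}, the $k$-th term of the series in \eqref{qb} is at most
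\[
\E_x^{\pi_1,\pi_2}\big[v_\eta(x_{T_k})I_{\{T_k\leq T\}}\big]\leq\frac{T^k}{k!}\,\mathcal Q^kv_\eta(x)\leq C\tau_k.
\]
By Dini's theorem on $A(x)\times B(x)$ and induction on $k$, we have $\mathcal Q^kv_\eta\downarrow0$ pointwise for every $k$. These bounds do not depend on $\pi_1$, and $\sum_k\tau_k<\infty$. Dominated convergence completes the proof.
\end{proof}

\end{document}
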